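# Z-theorems: convergence of the whole solution set

Claude

*Autonomous unpublished manuscript*

Suppose that continuous random fields $f_n$, mapping an open subset of $\mathbb R^d$ into $\mathbb R^m$, converge weakly to $f_0$, uniformly on compact sets. Anisimov and Pflug proved a one-sided inclusion for the solution sets of $f_n(\theta)=0$, and convergence under a unique solvability condition. We obtain weak convergence of the whole solution set without uniqueness. It holds for all approximating sequences if and only if all zeros of $f_0$ are almost surely topologically stable. For $d\ge m\ge2$ we prove this stability for every Gaussian limit with non-singular one-point covariances and paths of Hölder order $1+(d-m)/2$. This is about half the order required by Sard's theorem, and no smaller order suffices. For $d\ge m$ we also prove it for a class of non-differentiable Gaussian fields of index $H$, including fractional Brownian fields and the Brownian sheet, with any $H$-Hölder drift. When $m\ge2$, the exponent of the drift cannot be lowered.

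*Keywords:* Gaussian fields; random closed sets; Sard's theorem; stable zeros; stochastic equations

## 1. Introduction

An estimator defined by an equation is a point of a random set, the set of all roots. To study it one would like to pass from the weak convergence $f_n\Rightarrow f_0$ of the estimating functions to

$$\{\theta:f_n(\theta)=0\}\Rightarrow\{\theta:f_0(\theta)=0\}.\tag{1.1}$$

Van der Vaart (1995) treats limits which are affine in $\theta$. Anisimov and Pflug (2000, Theorem 2.1) allow any continuous limit and show that the sets on the left are stochastically included in the set on the right in the limit. For convergence they use their Condition A, which asks that $f_0(\theta)=y$ have exactly one solution for all small $y$. One-sided convergence of random sets has been developed further by Vogel (2006) and, for sets of minimizers, by Ferger and Rosar (2025), among others.

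For systems with many solutions, the two-sided results known to us rest on differentiability. Regular zeros survive small perturbations (see Nazarov and Sodin 2015; Fatuła 2024), and transversality theorems show that the zeros of a smooth random field are regular (Azaïs and Wschebor 2009, Chapter 6; Lerario and Stecconi 2019; Armentano *et al.* 2023). If only the values of the field are assumed non-degenerate, regularity needs the smoothness of Sard's (1942) theorem, namely order $d-m+1$ (see also Bates 1993). This approach does not apply to limits of Brownian type.

In this paper we prove (1.1) in situations where the zeros need not be regular. We first reduce (1.1) to a topological property of $f_0$. This step is elementary, and its deterministic idea goes back to Fort (1950). The main results establish the property for smooth limits and for rough Gaussian limits, in each case with the optimal Hölder exponent when $d\ge m\ge2$.

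Throughout, $\Theta\subseteq\mathbb R^d$ is open and $\mathscr C$ is the space of continuous maps $\Theta\to\mathbb R^m$ with the topology of uniform convergence on compact sets. Weak convergence in $\mathscr C$ is the U-convergence of Anisimov and Pflug. The space $\mathscr F$ of relatively closed subsets of $\Theta$ carries the topology of Painlevé–Kuratowski convergence. We write $Z(g)=\{\theta:g(\theta)=0\}$. The map $Z:\mathscr C\to\mathscr F$ is Borel, since $\{g:Z(g)\cap K\ne\varnothing\}$ is closed for compact $K$. Balls are closed, $B^\circ$ is the interior of $B$, and $\|g\|_B=\sup_B|g|$.

For $s=k+\alpha$, with $k\ge0$ an integer and $0<\alpha\le1$, let $\Lambda^s$ be the class of $C^k$ maps whose $k$th derivatives are locally $\alpha$-Hölder. Thus $\Lambda^1$ is the locally Lipschitz class. By $\Lambda^0$ we mean the continuous maps.

Section 2 contains the reduction. Smooth limits are treated in Section 3 and rough limits in Section 4. Section 5 shows that the exponents are sharp, and Section 6 gives applications. Two lemmas on linear spaces of maps are proved in Appendix A.

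## 2. Stable solutions

For a ball $B$ and a continuous map $g:B\to\mathbb R^m$, put

$$\rho_B(g)=\inf\{\|g-\tilde g\|_B:\ \tilde g\text{ is continuous and has no zero in }B\}.$$

Directly from the definition,

$$|\rho_B(g)-\rho_B(g')|\le\|g-g'\|_B,\qquad\rho_B(tg)=|t|\rho_B(g),\qquad\rho_{B'}(g)\le\rho_B(g)\ \text{ for }B'\subseteq B.\tag{2.1}$$

**Definition 2.1.** *A zero $\theta$ of $g\in\mathscr C$ is stable if $\rho_B(g)>0$ for every ball $B\subset\Theta$ with $\theta\in B^\circ$. The map $g$ is stable if all its zeros are stable.*

This is a local form of the stable values of Hurewicz and Wallman (1941); see Franek and Krčál (2015) for the quantitative notion. Stability is unaffected by a homeomorphic change of the parameter, or by multiplication with a continuous invertible matrix function. It suffices to test balls with rational centre and radius, so the stable maps form a Borel set.

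**Lemma 2.1.**

*(i) The map $Z$ is continuous at every stable $g$.*

*(ii) A zero at which $g$ has a derivative of rank $m$ is stable.*

*(iii) If $d<m$, no zero is stable.*

**Proof.** (i) Let $g_n\to g$. Every cluster point in $\Theta$ of zeros of $g_n$ is a zero of $g$. Conversely, if $B^\circ$ contains a zero of $g$, then $\|g_n-g\|_B<\rho_B(g)$ for large $n$, so $g_n$ has a zero in $B$.

(ii) Let $J$ be a right inverse of the derivative at the zero $\theta$. For small $r$ we have $|g(\theta+Jv)-v|\le r/2$ on $\{|v|\le r\}$. If $\tilde g$ is within $r/2$ of $g$, then $v\mapsto v-\tilde g(\theta+Jv)$ maps this ball into itself. Brouwer's theorem gives a zero of $\tilde g$.

(iii) Approximate $g$ on $B$ by a polynomial map. Its range is a null set, so we can subtract an arbitrarily small vector which is not in the range. □

**Definition 2.2.** *A random element $f_0$ of $\mathscr C$ has the Z-property if $Z(f_n)\Rightarrow Z(f_0)$ in $\mathscr F$ for every sequence with $f_n\Rightarrow f_0$ in $\mathscr C$.*

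**Theorem 2.1.** *The field $f_0$ has the Z-property if and only if it is almost surely (a.s.) stable. In that case $f_n\Rightarrow f_0$ implies $(f_n,Z(f_n))\Rightarrow(f_0,Z(f_0))$.*

**Proof.** Sufficiency and joint convergence follow from Lemma 2.1(i) and the continuous mapping theorem.

Suppose that $f_0$ is not a.s. stable. Then for some ball $B$ the event

$$G=\{Z(f_0)\cap B^\circ\ne\varnothing,\ \rho_B(f_0)=0\}$$

has positive probability. Fix a metric on $\mathscr C$ and a dense sequence in $O=\{g:Z(g)\cap B=\varnothing\}$. By Tietze's theorem, $f_0$ lies in the closure of $O$ on $G$. On $G$, let $f_n$ be the first term of the sequence within distance $1/n$ of $f_0$; elsewhere let $f_n=f_0$. Then $f_n\to f_0$, but

$$\mathbf P\{Z(f_n)\cap B^\circ\ne\varnothing\}=\mathbf P\{Z(f_0)\cap B^\circ\ne\varnothing\}-\mathbf P(G).$$

The sets meeting $B^\circ$ form an open subset of $\mathscr F$, so the portmanteau theorem excludes $Z(f_n)\Rightarrow Z(f_0)$. □

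**Remark 2.1.** Condition A, with one exceptional null set for all $y$, makes $f_0$ a continuous bijection from an open set onto an open ball about $0$. By invariance of domain and Baire's theorem, $d=m$ and this bijection is a homeomorphism. The zero is then stable, by the proof of Lemma 2.1(ii) with the inverse map in place of $v\mapsto\theta+Jv$. So Condition A is a special case of stability.

If the sets $Z(f_n)$ stay in compact subsets of $\Theta$ with probability uniformly close to one, the convergence in Theorem 2.1 holds in the Hausdorff metric. If also $Z(f_0)$ is a.s. a singleton, all measurable selections converge.

For $d<m$, Lemma 2.1(iii) shows that the Z-property holds exactly when the limit equation a.s. has no solution. *From now on we assume $d\ge m$.*

## 3. Smooth limits

Put

$$s_*=\begin{cases}0,&m=1,\\ 1+(d-m)/2,&m\ge2.\end{cases}$$

We start with a deterministic statement. It resembles Sard's theorem, with stability in place of regularity.

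**Proposition 3.1.** *If $U\subseteq\mathbb R^d$ is open and $g:U\to\mathbb R^m$ belongs to $\Lambda^{s_*}$, then $g-y$ is stable for Lebesgue-almost all $y$.*

The proof uses the following result of Moreira (2001), in the form given by Ferone *et al.* (2017, Theorem 1.1), which includes the endpoint $\alpha=1$. If $g\in\Lambda^s$ with $s>1$, and $0\le r<m$ is an integer, then

$$\mathscr H^{\,r+(d-r)/s}\big(g(\{\operatorname{rank}Dg\le r\})\big)=0,\tag{3.1}$$

where $\mathscr H^q$ is Hausdorff measure. The local version stated here follows from the global one by using cut-off functions. Sard's theorem is the case $r=m-1$. We shall need only $r=m-2$, because points of rank $m-1$ can be handled without extra smoothness.

**Proof.** Call $\theta$ *bad* if it is an unstable zero of $g-g(\theta)$. We must show that the bad points have a null image.

*Case $m=1$.* By the intermediate value theorem, a bad point is a local extremum. Its value is therefore the minimum or maximum of $g$ over a rational ball. There are countably many such values.

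*Case $d=m\ge2$.* Now $g$ is locally Lipschitz. The points of non-differentiability form a null set, which has a null image. By the area formula, the points with singular derivative also have a null image. No other point is bad, by Lemma 2.1(ii).

*Case $d>m\ge2$.* Here $s_*>1$ and $m-2+(d-m+2)/s_*=m$. By (3.1), the points of rank at most $m-2$ have a null image.

The remaining points are covered by countably many $C^1$ charts in which, after a permutation of the components of $g$,

$$g(t,x)=(t,\varphi(t,x)),\qquad t\in I\subset\mathbb R^{m-1},\quad x\in I'\subset\mathbb R^{d-m+1}.$$

Here $I$ and $I'$ are open cubes and $\varphi$ is real-valued. Let $y=g(t_0,x_0)$, and suppose that $x_0$ is not a local extremum of $\varphi(t_0,\cdot)$. Then there are $x_-,x_+$ arbitrarily close to $x_0$ with

$$\varphi(t,x_-)<y_m<\varphi(t,x_+)$$

for $t=t_0$, and hence for all $t$ in a small closed cube $I_0$ centred at $t_0$. Consider the map

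$$(t,\tau)\mapsto g(t,(1-\tau)x_-+\tau x_+)-y$$

on $I_0\times[0,1]$. Each component has strictly opposite signs on the corresponding pair of faces. These signs persist under small uniform perturbations, so the Poincaré–Miranda theorem shows that $(t_0,x_0)$ is not bad.

Consequently the image of each bad point of the chart lies on the graph of

$$t\mapsto\min_{x\in B}\varphi(t,x)\qquad\text{or}\qquad t\mapsto\max_{x\in B}\varphi(t,x)$$

for some rational ball $B\subset I'$. These countably many graphs of continuous functions are null sets. □

**Condition B.** *Each point of $\Theta$ has an open neighbourhood on which $f_0(\theta)=A(\theta)(g(\theta)-\xi)$. Here $A$ is a continuous, possibly random, invertible matrix function, $g$ is a random field with paths in $\Lambda^{s_*}$, and $\xi$ is a random vector whose conditional law given $g$ is absolutely continuous.*

**Theorem 3.1.** *Let $d\ge m$. The field $f_0$ has the Z-property in each of the following cases:*

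*(i) Condition B holds.*

*(ii) The field is Gaussian, with arbitrary mean, its paths belong to $\Lambda^{s_*}$, and the covariance matrix of $f_0(\theta)$ is non-singular for every $\theta$.*

**Proof.** (i) Condition on $g$ and apply Proposition 3.1. This shows that $g-\xi$, and hence $f_0$, is a.s. stable on the neighbourhood in question. Countably many such neighbourhoods cover $\Theta$, and Theorem 2.1 applies.

(ii) Fix $\theta_0$. Gaussian regression gives $f_0(\theta)=g_1(\theta)+A(\theta)f_0(\theta_0)$, where $A$ is non-random, $A(\theta_0)$ is the identity, and $g_1$ is independent of $f_0(\theta_0)$. By Fubini's theorem, for almost every path of $g_1$ we have $g_1+Ay\in\Lambda^{s_*}$ for Lebesgue-almost all $y$. Taking differences shows that $A$, and then $g_1$, belongs to $\Lambda^{s_*}$. Near $\theta_0$ the inverse $A^{-1}$ exists and belongs to the same class. So Condition B holds with $g=A^{-1}g_1$ and $\xi=-f_0(\theta_0)$. □

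## 4. Rough limits

For $m\ge2$, Theorem 3.1 does not cover limits such as the Brownian sheet. We now show that independent fluctuations on all scales can take the place of smoothness. Let $0<H<1$, and write $\|Y\|_2=(\mathrm E|Y|^2)^{1/2}$.

**Condition C.** *The field $X$ is continuous, centred and Gaussian. Each point of $\Theta$ is interior to a ball $B_0\subset\Theta$ on which $X=\sum_{j\ge0}X_j$, with convergence in $L^2$ at each point. The $X_j$ are independent continuous centred Gaussian fields. There are $c,C>0$ such that, for $\theta,\theta'\in B_0$ and all unit vectors $v\in\mathbb R^m$,*

$$\|X_j(\theta)\|_2\le C2^{-jH},\qquad\|X_j(\theta)-X_j(\theta')\|_2\le C2^{j(1-H)}|\theta-\theta'|,\tag{4.1}$$

$$\|\langle v,X(\theta)-X(\theta')\rangle\|_2\ge c|\theta-\theta'|^H.\tag{4.2}$$

The decomposition is a dyadic version, with equal exponents, of Assumption 2.1 of Dalang *et al.* (2017). The components of $X$ may be dependent. Examples are given in Section 6.

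**Theorem 4.1.** *Let $d\ge m$, let $X$ satisfy Condition C, and let $b\in\Lambda^H$ be non-random. Then $f_0=b+X$ has the Z-property.*

**Remark 4.1.** By conditioning, $b$ may also be random and independent of $X$.

The proof has two ingredients. First, every point has infinitely many scales at which the fluctuations are of ordinary size. The use of such good scales is due to Talagrand (1995). Second, at any scale the finer terms of the series create, with probability bounded below, a zero which no perturbation of ordinary size can remove.

Fix a ball $B\subseteq B_0$. Composing the $X_j$ with the nearest-point projection onto $B$, we may assume that (4.1) holds on $\mathbb R^d$. Let $D$ be the unit ball of $\mathbb R^d$, and put $\beta=(1+H)/2$ and $\gamma=\min(H,\beta-H)$. Let $N_j(\theta)$ be the sum of the supremum norm and the $\beta$-Hölder seminorm on $D$ of

$$u\mapsto2^{jH}X_j(\theta+2^{-j}u).\tag{4.3}$$

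Finally, put

$$V_k(\theta)=\sum_{j\ge0}2^{-\gamma|j-k|}N_j(\theta).$$

**Lemma 4.1.** *We have $\sup_{j,\theta}\mathrm EN_j(\theta)<\infty$. With probability one, $\sum_jX_j$ converges uniformly on $B$ and*

$$\liminf_{k\to\infty}V_k(\theta)\le\kappa'\qquad\text{for all }\theta\in B,$$

*where $\kappa'$ is a non-random constant.*

**Proof.** Define $N_j'(\theta)$ as $N_j(\theta)$, but with $2D$ in place of $D$. In $L^2$, the fields (4.3) are bounded by $C$ and $C$-Lipschitz. Kolmogorov's continuity criterion therefore bounds $\mathrm EN_j'(\theta)$ uniformly. Fernique's theorem then gives $\mathrm E\exp N_j'(\theta)\le C_1$, uniformly in $j$ and $\theta$. By independence,

$$\mathbf P\Big\{\sum_{j\le n}N_j'(z)>\kappa n\Big\}\le C_1^{n+1}e^{-\kappa n}.$$

Choose $\kappa$ with $2^dC_1e^{-\kappa}<1$, and sum this bound over a $2^{-n}$-net of $B$ with $O(2^{nd})$ points. If $|\theta-z|\le2^{-n}$ and $j\le n$, then $N_j(\theta)\le N_j'(z)$. By the Borel–Cantelli lemma, a.s. for all large $n$,

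$$\sup_{\theta\in B}\sum_{j\le n}N_j(\theta)\le\kappa n.$$

In particular $\sup_BN_j\le\kappa j$ for large $j$, which gives uniform convergence. With $C_\gamma=\sum_{i\in\mathbb Z}2^{-\gamma|i|}$, we also obtain for large $n$

$$\sum_{k=1}^nV_k(\theta)\le C_\gamma\kappa n+C_\gamma\sum_{j>n}2^{-\gamma(j-n)}\kappa j\le\kappa'n,$$

where $\kappa'$ depends only on $\kappa$ and $\gamma$. This proves the last assertion. □

For pairs $(\theta,k)$ with $k\ge0$ and $\theta+2^{-k}D\subseteq B$, define the rescaled tail

$$T_{\theta,k}(u)=2^{kH}\sum_{j\ge k}X_j(\theta+2^{-k}u),\qquad u\in D.$$

**Lemma 4.2.** *For each $M>0$ there is $p>0$ such that $\mathbf P\{\rho_D(T_{\theta,k})>M\}\ge p$ for all these pairs.*

**Proof.** Write $T=T_{\theta,k}$ and $T_j(u)=2^{kH}X_{k+j}(\theta+2^{-k}u)$ for $j\ge-k$, so that $T=\sum_{j\ge0}T_j$. The fields $T_j$ satisfy (4.1), and $\sum_{j\ge-k}T_j$ satisfies (4.2) on $D$, with the same constants.

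Let $\mathscr K_{\theta,k}$ be the unit ball of the Cameron–Martin space of $T$. It consists of the maps $u\mapsto\mathrm E[\zeta T(u)]$, where $\|\zeta\|_2\le1$ and $\zeta$ lies in the closed linear span of the components of the $X_j$. This set is compact, convex and symmetric. By (4.1), its elements are bounded and $H$-Hölder uniformly in $(\theta,k)$. Hence all the sets $\mathscr K_{\theta,k}$ lie in one compact subset of $C(D,\mathbb R^m)$.

*Step 1: test functions.* Let $v\in\mathbb R^m$ and $e\in\mathbb R^d$ be unit vectors, let $r=2^{-i}$, and let $z,z+re\in D$. By (4.1),

$$\|T_j(z+re)-T_j(z)\|_2\le2Cr^H\min\{2^{-(j-i)H},2^{(j-i)(1-H)}\}.$$

So there is an integer $\ell$, depending only on $c,C,H$, such that the terms with $|j-i|>\ell$ contribute at most $c^2r^{2H}/2$ to the variance in (4.2). For $i\ge\ell$ put

$$Y=\sum_{|j-i|\le\ell}T_j,\qquad\zeta=\langle v,Y(z+re)-Y(z)\rangle,\qquad h(u)=r\,\frac{\mathrm E[\zeta T(u)]}{\mathrm E\zeta^2}.$$

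Then $\mathrm E\zeta^2\ge c^2r^{2H}/2$. By independence, $\mathrm E[\zeta T(u)]=\mathrm E[\zeta Y(u)]$. In $L^2$, the field $Y$ is bounded by a constant times $r^H$ and is Lipschitz with constant of order $r^{H-1}$. The Cauchy–Schwarz inequality now gives $L\ge1$, depending only on $c,C,H$, such that $h\in L\mathscr K_{\theta,k}$ and

$$\|h\|_D\le Lr,\qquad\operatorname{Lip}(h)\le L,\qquad\langle v,h(z+re)-h(z)\rangle=r.\tag{4.4}$$

*Step 2: a uniform bound.* We claim that

$$\rho_*:=\inf_{\theta,k}\ \max_{h\in\mathscr K_{\theta,k}}\rho_D(h)>0.$$

Otherwise, take a sequence of pairs along which the maximum tends to zero. Along a subsequence, the sets $\mathscr K_{\theta,k}$ converge in the Hausdorff metric to a compact convex symmetric set $\mathscr K$. By (2.1), $\rho_D$ vanishes on the linear space $S=\bigcup_{t>0}t\mathscr K$.

For fixed $v,e,z,r$, the functions of Step 1 have a uniform cluster point. It lies in $L\mathscr K\subseteq S$ and satisfies (4.4). Lemma A.2 then produces $h\in S$ with $\rho_D(h)>0$, a contradiction.

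*Step 3: a shift.* By Lemma 4.1, $a=2\sup_{\theta,k}\mathrm E\|T_{\theta,k}\|_D$ is finite. Choose $h\in\mathscr K_{\theta,k}$ with $\rho_D(h)\ge\rho_*$, and put $t=(M+a+1)/\rho_*$. The Cameron–Martin formula and symmetry (see Bogachev 1998) give

$$\mathbf P\{\|T-th\|_D\le a\}\ge e^{-t^2/2}\,\mathbf P\{\|T\|_D\le a\}\ge\tfrac12e^{-t^2/2}.$$

On this event $\rho_D(T)\ge t\rho_*-a>M$, by (2.1). □

**Proof of Theorem 4.1.** By Theorem 2.1 and the countability of the rational balls, it suffices to show the following for a fixed $B$ as above: a.s., if $f_0$ has a zero in $B^\circ$, then the event $G=\{\rho_B(f_0)>0\}$ occurs.

Let $[b]$ be the $H$-Hölder constant of $b$ on $B$, and put

$$M=[b]+\kappa'+1,\qquad S_k=b+\sum_{j<k}X_j,\qquad\mathscr A_k=\sigma(X_j:j<k).$$

Let $G_k\in\mathscr A_k$ be the event that some $\theta\in\mathbb Q^d$ satisfies

$$\theta+2^{-k}D\subseteq B,\qquad\|S_k\|_{\theta+2^{-k}D}<M2^{-kH}.\tag{4.5}$$

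On $G_k$, choose the first such $\theta$ in a fixed enumeration of $\mathbb Q^d$. By (2.1),

$$2^{kH}\rho_B(f_0)\ge\rho_D(T_{\theta,k})-M.$$

The chosen point is $\mathscr A_k$-measurable, and the $X_j$ with $j\ge k$ are independent of $\mathscr A_k$. Thus Lemma 4.2 gives $\mathbf P(G\mid\mathscr A_k)\ge p$ on $G_k$. By Lévy's zero–one law, $\mathbf P(G\mid\mathscr A_k)\to\mathbf 1_G$ a.s. Hence $G$ occurs a.s. on the event that infinitely many $G_k$ occur.

Now let $\theta\in B^\circ$ be a zero of $f_0$. Then $S_k(\theta)=-\sum_{j\ge k}X_j(\theta)$. For large $k$ and $|\theta'-\theta|\le2^{-k}$, it follows that

$$2^{kH}|S_k(\theta')|\le[b]+\sum_{j<k}2^{-(k-j)(\beta-H)}N_j(\theta)+\sum_{j\ge k}2^{-(j-k)H}N_j(\theta)\le[b]+V_k(\theta).$$

Lemma 4.1 holds for all points simultaneously, so the right-hand side is less than $M$ for infinitely many $k$. For each such large $k$, continuity gives a rational point near $\theta$ which satisfies (4.5). Therefore infinitely many $G_k$ occur. □

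## 5. Sharpness of the assumptions

Both counterexamples use a variant of Kaufman's (1979) singular map of a cube onto a square. Higher-order versions of that map are due to Bates (1992). We give the construction because we need its approximants.

Let $d'\ge1$ and $m'\ge2$ be integers, and let $0<\alpha<d'/m'$. Put $Q=[-\frac12,\frac12]^{d'}$ and $R=[-\frac12,\frac12]^{m'}$. For an integer $\nu$ put $\lambda=\nu^{-1/\alpha}$. Since $\nu^{m'}\lambda^{d'}\to0$ as $\nu\to\infty$, we can fix $\nu\ge2$ such that $Q^\circ$ contains $\nu^{m'}$ disjoint closed axis-parallel cubes $Q_i$ of side $\lambda$. Divide $R$ into $\nu^{m'}$ congruent cubes $R_i$, with centres $c_i$.

Iterating the homotheties $Q\to Q_i$ and $R\to R_i$ gives cubes $Q_w$ and $R_w$ indexed by finite words $w$. Let $\psi_w$ be the homothety from $Q$ onto $Q_w$, and let $c_w$ be the centre of $R_w$. Choose smooth functions $\chi_i:\mathbb R^{d'}\to[0,1]$, with disjoint supports in $Q^\circ$, such that $\chi_i=1$ on $Q_i$. Define

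$$\phi=\sum_ic_i\chi_i,\qquad F_k=\sum_{|w|<k}\nu^{-|w|}\phi\circ\psi_w^{-1},\qquad F=\lim_kF_k.$$

Let $K=\bigcap_k\bigcup_{|w|=k}Q_w$, and let $\Sigma_w$ be the union over $i$ of the segments $[c_w,c_{wi}]$. The construction has three properties.

(a) *$F\in\Lambda^s$ for every $s<\alpha$.* The derivatives of order $l$ of $F_{k+1}-F_k$ are $O(\lambda^{k(\alpha-l)})$. By interpolation, its $\Lambda^s$ norm is $O(\lambda^{k(\alpha-s)})$, which is summable.

(b) *$F(K)=R$.* By induction, $F_k=c_w$ on $Q_w$ when $|w|=k$. So $F$ sends the point of $K$ with a given infinite address to the point of $R$ with that address.

(c) *If $k\ge1$, $\theta\in Q$, and $w$ is the longest word with $|w|<k$ and $\theta\in Q_w$, then $F_k(\theta)\in\Sigma_w$.* Indeed, $F_k(\theta)=c_w+\nu^{-|w|}\phi(\psi_w^{-1}\theta)$. Outside $Q$, $F_k$ vanishes. Hence the range of $F_k$ lies in finitely many segments.

**Theorem 5.1.** *Let $d\ge m\ge2$, $\Theta=\mathbb R^d$ and $0<s<s_*$. Let $\xi$ be a standard normal vector in $\mathbb R^m$. There are $g\in\Lambda^s$ and smooth maps $g_n\to g$ in $\mathscr C$ such that $g-\xi$ always has a zero, while each $g_n-\xi$ a.s. has none. Thus $s_*$ cannot be lowered in either part of Theorem 3.1.*

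**Proof.** Take $d'=d-m+2$, $m'=2$ and $s<\alpha<d'/2=s_*$. For $t\in\mathbb R^{m-2}$ and $x\in\mathbb R^{d'}$ put

$$g(t,x)=\Big(t,\ \sum_{l\ge1}l\,F(x-2le_1)\Big),$$

where $e_1$ is the first coordinate vector. Define $g_n$ in the same way from $F_n$. The summands have disjoint, locally finite supports. By (a) and (b), $g$ belongs to $\Lambda^s$ and is onto. By (c), the range of $g_n$ is a null set. □

**Remark 5.1.** Take instead $f_0(t,x)=(t,F(x))-\xi$ on $(-1,1)^d$, with $\xi$ uniform on $[-\frac14,\frac14]^m$. Almost every point of $R$ has only one address and lies on no $\Sigma_w$. So for each fixed $|y|<\frac14$, the equation $f_0=y$ a.s. has exactly one solution. Nevertheless the approximants built from $F_n$ a.s. have no zero. Thus almost sure uniqueness does not imply (1.1), and the null set in Condition A cannot be allowed to depend on $y$.

**Theorem 5.2.** *Let $d\ge m\ge2$ and let $X$ be any field satisfying Condition C. For every $0<s<H$ there is a non-random $b\in\Lambda^s$ such that $b+X$ does not have the Z-property.*

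**Remark 5.2.** Antunović *et al.* (2011) found the same kind of threshold, with $H=\frac12$, for the absence of isolated zeros of scalar Brownian motion with drift.

**Proof.** After rescaling and translating the parameter, we may assume $Q\subset B_0^\circ$. Use the construction with $d'=d$, $m'=m$ and $s<\alpha<\alpha'<H$. By (4.1) and Kolmogorov's criterion, $X$ is a.s. $\alpha'$-Hölder on $Q$. Fix such a path. Its oscillation on $Q_w$, for $|w|=k$, is at most $\varepsilon_k=C'\nu^{-k\alpha'/\alpha}$, and

$$\sum_k\nu^k\varepsilon_k<\infty.\tag{5.1}$$

*The set $(F+X)(K)$ has positive measure.* Fix a word $w_0$ of length $k_0$. For each $k>k_0$, remove from $R_{w_0}$ all points within distance $2\varepsilon_{k-1}$ of the boundary of a cube $R_w$ with $|w|=k$. The proportion removed is at most $\sum_{k>k_0}4m\nu^k\varepsilon_{k-1}$. By (5.1), the remaining set $\Gamma$ has positive measure if $k_0$ is large.

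For $y\in\Gamma$, let $\theta(y)\in K$ be the point with the same address, so that $F(\theta(y))=y$. Suppose that the addresses of $y,y'\in\Gamma$ first differ in position $k$. Then $k>k_0$, and

$$|y-y'|\ge2\varepsilon_{k-1},\qquad|X(\theta(y))-X(\theta(y'))|\le\varepsilon_{k-1}.$$

Hence $y\mapsto(F+X)(\theta(y))$ is injective on $\Gamma$, with a 2-Lipschitz inverse. Its image cannot be a null set.

*For almost all $y$, every zero of $F+X-y$ in $K$ is unstable.* Let $\Sigma_w'$ be the closed $\varepsilon_{|w|}$-neighbourhood of $\Sigma_w+X(\psi_w(0))$. For large $k$, the total measure of the sets $\Sigma_w'$ with $|w|=k$ is

$$O(\nu^{km}\cdot\nu^{-k}\varepsilon_k^{m-1})=O\big((\nu^k\varepsilon_k)^{m-1}\big).$$

This is summable because $m\ge2$. So for almost every $y$ there is $k_1$ such that $y\notin\Sigma_w'$ whenever $|w|\ge k_1$. By (c), for $k>k_1$ the map $F_k+X-y$ has no zero in $\bigcup_{|w|=k_1}Q_w$, which is a neighbourhood of $K$. These maps converge uniformly to $F+X-y$, and the assertion follows.

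Thus, a.s., $F+X-y$ fails to be stable for a set of $y$ of positive measure. By Fubini's theorem, there is a fixed $y$ for which it fails to be stable with positive probability. Take $b=F-y$ and apply Theorem 2.1. □

## 6. Examples and applications

We first verify Condition C for two standard classes.

**Example 6.1.** Let $X$ be a continuous centred Gaussian field with stationary increments and $X(0)=0$. Suppose that

$$c|\theta|^H\le\|\langle v,X(\theta)\rangle\|_2\le C|\theta|^H$$

for small $\theta$ and all unit vectors $v$. Fractional Brownian fields with independent components of index $H$ are the basic case.

By the spectral representation (Yaglom 1957), $X$ is the sum of a random linear map and an independent integral $\int(e^{i\langle\lambda,\theta\rangle}-1)\,\hat W(d\lambda)$. Let $\mu$ be the trace of the spectral measure. Averaging $\int(1-\cos\langle\lambda,\theta\rangle)\,\mu(d\lambda)$ over $|\theta|\le2^{-j}$ gives $\mu\{|\lambda|>2^j\}=O(2^{-2jH})$. For $j\ge1$, let $X_j$ be the part of the integral over $2^{j-1}<|\lambda|\le2^j$, and let $X_0$ be the remainder of $X$. These fields are independent and satisfy (4.1) on bounded sets. So Condition C holds.

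The same argument, with $e^{i\langle\lambda,\theta\rangle}$ as integrand, applies to stationary fields whose increments satisfy the displayed bounds.

**Example 6.2.** Let $W$ be the Brownian sheet on $\Theta=(0,\infty)^d$, with $m$ independent components. Up to a constant factor, each component is

$$\int\prod_{l=1}^d\frac{e^{i\lambda_l\theta_l}-1}{i\lambda_l}\,\hat W(d\lambda),$$

where $\hat W$ is the Fourier transform of a white noise. Split the integral into the regions $\max_l|\lambda_l|\le1$ and $2^{j-1}<\max_l|\lambda_l|\le2^j$ for $j\ge1$. On bounded sets, the $j$th part has variance $O(2^{-j})$, and its partial derivatives have variance $O(2^j)$. This is (4.1) with $H=\frac12$.

The variance of an increment of one component is the volume of the symmetric difference of $[0,\theta]$ and $[0,\theta']$. This gives (4.2) on balls in $\Theta$.

We obtain an invariance principle for the solutions of systems of equations built from partial sums.

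**Corollary 6.1.** *Let $d\ge m$, and let $\xi_i$, $i\in\mathbb N^d$, be independent identically distributed vectors in $\mathbb R^m$ with mean zero and identity covariance. Put*

$$W_n(\theta)=n^{-d/2}\int_{[0,n\theta]}\xi_{\lceil x\rceil}\,dx,\qquad\theta\in(0,\infty)^d,$$

*where the ceiling is taken coordinatewise. Then, for every $b\in\Lambda^{1/2}$,*

$$\{\theta:W_n(\theta)=b(\theta)\}\Rightarrow\{\theta:W(\theta)=b(\theta)\}.$$

**Proof.** Each component of $W_n$ is tight by the multiparameter Donsker theorem (Wichura 1969). The central limit theorem identifies the finite-dimensional limits, so $W_n\Rightarrow W$ in $\mathscr C$. Apply Theorem 4.1 and Example 6.2 to $W_n-b$. □

Finally, we give the local form used for asymptotic distributions of estimators. It removes the unique solvability assumed for the rescaled limit in Theorem 2.2 of Anisimov and Pflug (2000).

**Corollary 6.2.** *Let $\theta_0\in\Theta$, $v_n\to\infty$ and $a_n>0$. Suppose that $\eta_n(u)=a_nf_n(\theta_0+u/v_n)$ converges weakly, uniformly on each ball, to a field $\eta_0$ on $\mathbb R^d$ which satisfies the assumptions of Theorem 3.1 or Theorem 4.1. Then the closures of the sets $v_n(Z(f_n)-\theta_0)$ converge weakly to $Z(\eta_0)$, as random closed subsets of $\mathbb R^d$.*

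**Proof.** The fields $\eta_n$ are defined on balls whose radii tend to infinity. Extend them continuously from these balls to $\mathbb R^d$ and apply the Z-property of $\eta_0$. Changes outside such balls do not affect convergence in $\mathscr F$. □

**Remark 6.1.** Under weak identification, a normalized moment function converges to a Gaussian field without any rescaling of the parameter (Stock and Wright 2000). Suppose that the moment functions are continuous, that $d=m$, and that the limit has locally Lipschitz paths and non-singular one-point covariances. Theorem 3.1(ii) then gives the limit law of the entire set of moment estimators, whatever the number of roots.

## Appendix A: Linear spaces of maps

The first lemma is a standard argument from the theory of matrix spaces of bounded rank (Flanders 1962).

**Lemma A.1.** *Let $d\ge m$, and let $\mathscr M$ be a linear space of real $m\times d$ matrices with no element of rank $m$. Then there are unit vectors $v,e$ such that $\langle v,Me\rangle=0$ for all $M\in\mathscr M$.*

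**Proof.** Let $M_0\in\mathscr M$ have maximal rank $r<m$. Take $e$ in its kernel and $v$ orthogonal to its range. Choose $e_1,\dots,e_r$ such that the vectors $M_0e_i$ form a basis of that range. Suppose that $\langle v,Me\rangle\ne0$ for some $M\in\mathscr M$. For small $t\ne0$, the $r$ vectors $(M_0+tM)e_i$ together with $t^{-1}(M_0+tM)e=Me$ are linearly independent. This contradicts the maximality of $r$. □

**Lemma A.2.** *Let $d\ge m$, let $S$ be a linear subspace of $C(D,\mathbb R^m)$, and let $L\ge1$. Suppose that, for all unit vectors $v,e$ and all $z\in D^\circ$, there are arbitrarily small $r>0$ for which some $h\in S$ satisfies (4.4). Then $\rho_D(h)>0$ for some $h\in S$.*

**Proof.** Suppose that $\rho_D$ vanishes on $S$. For $u\in D^\circ$, let $S_u$ be the subspace of those $h\in S$ which are differentiable at $u$. By Lemma 2.1(ii), the space

$$\{Dh(u):h\in S_u,\ h(u)=0\}$$

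has no element of rank $m$. Lemma A.1 gives unit vectors $v_u,e_u$ such that the functional $h\mapsto\langle v_u,Dh(u)e_u\rangle$ on $S_u$ vanishes whenever $h(u)=0$. Hence there is $w_u\in\mathbb R^m$ with

$$\langle v_u,Dh(u)e_u\rangle=\langle w_u,h(u)\rangle,\qquad h\in S_u.\tag{A.1}$$

By a countable covering argument, there are unit vectors $v,e$, a constant $C_2$, and a set $\Gamma\subseteq D^\circ$ of positive outer measure on which

$$|v_u-v|+|e_u-e|\le\frac1{8L},\qquad|w_u|\le C_2.$$

Let $\hat\Gamma$ be a measurable hull of $\Gamma$, and let $z\in D^\circ$ be a density point of $\hat\Gamma$. Take a small $r$ and a function $h\in S$ satisfying (4.4). At each $u\in\Gamma$ where $h$ is differentiable, (A.1) gives

$$\langle v,Dh(u)e\rangle\le\tfrac18+C_2Lr\le\tfrac14.$$

Since $h$ is Lipschitz, $Dh$ exists almost everywhere and is measurable. The bound therefore holds almost everywhere on $\hat\Gamma$.

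Consider the cylinder

$$\Pi=\{z+a+te:\ a\perp e,\ |a|\le r/(4L),\ 0\le t\le r\},$$

which lies in $D$ for small $r$. By (4.4), along each of its segments parallel to $e$ the function $\langle v,h\rangle$ increases by at least $r-2L\cdot r/(4L)=r/2$. By Fubini's theorem, the mean of $\langle v,Dh\,e\rangle$ over $\Pi$ is at least $\frac12$.

On the other hand, this mean is at most

$$\frac14+L\,\frac{\operatorname{vol}(\Pi\setminus\hat\Gamma)}{\operatorname{vol}(\Pi)}.$$

The cylinder has a fixed shape and $z$ is a density point, so this bound tends to $\frac14$ as $r\to0$. This is a contradiction. □
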